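# Speed and Accuracy of a Mobile Facility in Minimax Location Problems with Chebyshev Distance and Tropical Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax single facility location problems with Chebyshev distance are considered for clients that move at unit speed. The facility moves at speed $v$, is confined to the solution set of a max-plus linear system, and must keep the objective within a factor $\alpha$ of the optimum. It is shown that, in any dimension, the attainable pairs with $v,\alpha\ge1$ form one of four regions: all pairs, $\alpha v\ge2$, $\alpha+v\ge3$, or $v\ge2$. The region is determined by convexity and order properties of the feasible set, and explicit location rules attain its boundary. The least speed of an exact rule is also found for every closed tropically convex set. For tropical cones, its possible values are $1$ and the numbers from $3/2$ to $2$.

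## 1 Introduction

Idempotent algebra gives explicit solutions to many minimax location problems. Krivulin [1] solves the single facility problem with Chebyshev distance under the max-plus constraints $Ax=x$ and $Ax\le x$. Later work gives complete solution sets under inequality and box constraints [2], allows weighted distances [3], and treats two-sided constraints by means of mean-payoff games [4]. In these papers the clients are at rest.

In [1], the equation and the inequality lead to the same formula with different matrices. This formula selects one of many optimal points, and the selected point can move twice as fast as the clients. We ask whether the doubling is caused by the formula or by the constraints, and how much accuracy a slower facility has to give up.

The comparison of speed with accuracy comes from mobile facility location [5, 6], where bounds are obtained for an unconstrained facility in the plane. For one client, an exact rule of unit speed is a nonexpansive nearest point retraction. Such retractions are studied through weak external hyperconvexity [7], and the full-dimensional convex polyhedra with that property are described in [8]. Nonexpansive retractions onto tropical and more general cones, with no requirement on accuracy, are examined in [9].

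For tropical cones, two rules are classical [10, 11, 12]. Projection from below has speed $1$ and approximation ratio $2$, and its shift by half the error has speed $2$ and is exact. The stability of the first rule is the reason for its use in the clustering of moving data [13]. To our knowledge, it has not been determined when these rules can be improved, or what is possible between them.

We answer the question for every set given by a general linear equation $Ax\oplus b=Cx\oplus d$. Exactly four cases occur.

| Feasible set | Model | Attainable $(v,\alpha)$, where $v,\alpha\ge1$ |
|---|---|---|
| convex | $x_2=x_1$ | all |
| closed under minimum, not convex | $x_2=\max(x_1,0)$ | $\alpha v\ge2$ |
| directed downward, not closed under minimum | $x_3=\max(x_1,x_2)$ | $\alpha+v\ge3$ |
| not directed downward | $0=\max(x_1,x_2)$ | $v\ge2$ |

In particular, the constraint $Ax\le x$ always admits an exact rule of unit speed. Under $Ax=x$, an exact rule needs speed $2$ unless the matrix satisfies an explicit condition. We then drop the assumption of finitely many constraints and obtain a formula for the least speed of an exact rule.

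Sections 2 and 3 fix the notation and describe the feasible sets. Location rules are constructed in Section 4 and proved optimal in Section 5. Section 6 treats general tropically convex sets, and Section 7 gives a numerical example.

## 2 Definitions and Notations

### 2.1 Vectors and Matrices

The symbols $\oplus$ and $\wedge$ denote the componentwise maximum and minimum. Products that involve matrices are taken in the semifield $\mathbb R_{\max,+}$, so that $(Ax)_i=\max_j(a_{ij}+x_j)$. All other arithmetic is ordinary. A scalar added to a vector is added to every entry, and inequalities between vectors, including strict ones, hold in every entry.

The ordinary unit vectors are denoted by $e_i$, and $x^-$ is the transpose of $-x$. The Chebyshev distance is $\rho(x,y)=\max_i|x_i-y_i|$.

For a matrix $A$ of order $n$, put
$$
A^*=I\oplus A\oplus\dots\oplus A^{n-1},\qquad \operatorname{Tr}(A)=\operatorname{tr}A\oplus\dots\oplus\operatorname{tr}A^n,
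$$
where $\operatorname{tr}$ is the largest diagonal entry. We use two standard facts [1, 14].

1. If $Ax\le x$ has a solution in $\mathbb R^n$, then its least solution above a vector $p$ is $A^*p$, and its greatest solution below a vector $q$ is $(q^-A^*)^-$.
2. If $A$ is irreducible and $\operatorname{Tr}(A)=0$, then $A^*$ has finite entries. The solutions of $Ax=x$ are the max-plus combinations of the columns of $A^*$ with indices in $K=\{k\mid (AA^*)_{kk}=0\}$.

### 2.2 Feasible Sets

Throughout, $S\subseteq\mathbb R^n$ is nonempty, closed and *tropically convex*, which means that
$$
x\oplus(y-t)\in S\qquad\text{for all }x,y\in S,\ t\ge0 .
$$
The word *convex* alone has its ordinary meaning. We call $S$

- a *tropical cone* if $S+t=S$ for all real $t$;
- *min-closed* if $x\wedge y\in S$ for all $x,y\in S$;
- *directed* if any two of its points have a common lower bound in $S$.

Tropical cones and min-closed sets are directed.

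A *tropical polyhedron* is a nonempty set of the form $\{x\in\mathbb R^n\mid Ax\oplus b=Cx\oplus d\}$, with coefficients in $\mathbb R\cup\{-\infty\}$. It is closed and tropically convex. By specifying the largest term on each side of each scalar equation, we represent it as a finite union of nonempty *cells*
$$
\{x\in\mathbb R^n\mid Bx\le x,\ g\le x\le h\},\tag{1}
$$
where $g$ and $h$ may have infinite entries. Every cell is closed, tropically convex and min-closed.

### 2.3 Location Rules

Given clients $r_1,\dots,r_m\in\mathbb R^n$ and addends $w_1,\dots,w_m\ge0$, the problem is to minimize
$$
\varphi(x)=\max_k(\rho(r_k,x)+w_k)
$$
over $x\in S$. As in [1], we write
$$
\varphi(x)=\max_i\max(p_i-x_i,\ x_i-q_i),\qquad p=\bigoplus_k(r_k+w_k),\qquad q=\bigwedge_k(r_k-w_k).
$$
Thus $\varphi(x)\le\theta$ if and only if $p-\theta\le x\le q+\theta$.

We denote the minimum by $\Delta=\Delta(p,q)$ and use this notation for arbitrary $p,q\in\mathbb R^n$. The minimum is attained. It is nonincreasing in $q$ and $1$-Lipschitz in $(p,q)$, where Lipschitz constants always refer to the Chebyshev distance. For vectors $p,q$ obtained from clients, $\Delta\ge0$.

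For fixed $m$ and fixed addends, a *rule* is a map $F:(\mathbb R^n)^m\to S$. It has *speed* $v$ and *ratio* $\alpha$ if, for all positions of the clients,
$$
\rho\bigl(F(r_1,\dots,r_m),F(r_1',\dots,r_m')\bigr)\le v\max_k\rho(r_k,r_k'),\qquad
\varphi\bigl(F(r_1,\dots,r_m)\bigr)\le\alpha\Delta .
$$
A rule of ratio $1$ is *exact*. A pair of real numbers $v,\alpha\ge1$ is *attainable* if a rule of speed $v$ and ratio $\alpha$ exists for every $m$ and all addends.

The vectors $p$ and $q$ are $1$-Lipschitz functions of the clients. Therefore, any formula that is $v$-Lipschitz in $(p,q)$ gives a rule of speed $v$.

## 3 Preliminary Results

### 3.1 Projection from Below

Define
$$
U=\{y\in\mathbb R^n\mid y\ge x\text{ for some }x\in S\},\qquad g_i=\inf_{x\in S}x_i .
$$
For $y\in U$, the set $\{x\in S\mid x\le y\}$ is closed, bounded above and stable under $\oplus$. It therefore has a greatest element $P(y)$. This is the usual tropical projection [12].

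**Lemma 1.** *The following statements hold:*

1. *the map $P$ is isotone and $1$-Lipschitz, and $U$ is closed;*
2. *if $S$ is directed, then $U=\{y\in\mathbb R^n\mid y\ge g\}$;*
3. *if $S$ is a tropical polyhedron, then $U$ is a finite union of sets $\{y\mid y\ge g^l\}$, and there is a finite set $E\subset\mathbb R$ such that every value $P_j(y)$ has the form $\beta$ or $y_i+\beta$ with $\beta\in E$.*

*Proof.* Isotonicity is clear. For $y\in U$ and $t\ge0$, the vector $P(y)\oplus(P(y+t)-t)$ belongs to $S$ and does not exceed $y$. Hence $P(y+t)\le P(y)+t$, which together with isotonicity gives the Lipschitz bound.

If $y$ is in the closure of $U$, then $y+t\in U$ for all $t>0$. As $t\to0$, the points $P(y+t)$ converge to a point of $S$ below $y$. Thus $U$ is closed.

Let $S$ be directed, $y\ge g$ and $t>0$. For each $i$, choose a point of $S$ whose entry $i$ is at most $y_i+t$. A common lower bound of these points shows that $y+t\in U$, and so $y\in U$. The opposite inclusion is obvious.

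Finally, we apply statement 2 to each cell to obtain the vectors $g^l$. The point $P(y)$ lies in some cell (1) and is the greatest point of that cell below $y$. It therefore equals $((y\wedge h)^-B^*)^-$, whose entries have the required form. ∎

The greatest solution of the location problem is
$$
\hat x=P(q+\Delta).\tag{2}
$$
For the constraints of [1], this is the solution found there. By Lemma 1, formula (2) is always an exact rule of speed $2$.

### 3.2 Min-Closed Sets

Sublattices of $\mathbb R^n$ are described by conditions on pairs of coordinates [15]. We need a quantitative form of this fact. For a min-closed set $S$ and real $t\ge g_i$, put
$$
f_{ji}(t)=\sup\{x_j\mid x\in S,\ x_i\le t\}.
$$

**Lemma 2.** *Suppose that $S$ is min-closed. Then each $f_{ji}$ is either identically $+\infty$, or finite, nondecreasing and $1$-Lipschitz. Moreover,*
$$
P_j(y)=\min_i f_{ji}(y_i)\quad(y\ge g),\qquad S=\{x\ge g\mid x_j\le f_{ji}(x_i)\text{ for all }i,j\}.\tag{3}
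$$
*If $S$ is also a tropical polyhedron, then every finite $f_{ji}$ has finitely many linear pieces, each of slope $0$ or $1$, and the supremum in its definition is attained.*

*Proof.* Let $y^M$ have entry $i$ equal to $t$ and all other entries equal to $M$. Then $f_{ji}(t)=\lim_{M\to\infty}P_j(y^M)$, and the first assertion follows from Lemma 1.

Clearly $P_j(y)\le\min_i f_{ji}(y_i)$. Take any $c$ below this minimum, and choose points $x^i\in S$ with $x^i_i\le y_i$ and $x^i_j\ge c$. Their minimum is in $S$ and below $y$, so $P_j(y)\ge c$. This proves the first equality in (3). The second follows because $S$ is the fixed point set of $P$.

If $S$ is a tropical polyhedron and $f_{ji}$ is finite, then $P_j(y^M)$ lies in the finite set $E\cup(t+E)$ for all large $M$. Hence the limit is attained, and the graph of the continuous function $f_{ji}$ lies in finitely many lines of slope $0$ or $1$. ∎

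### 3.3 Corners of Tropical Polyhedra

The next lemma shows that a failure of directedness can be detected at arbitrarily small scales.

**Lemma 3.** *Suppose that a tropical polyhedron $S$ is not directed. Then there is a point $z\in U$ such that $z-t\notin U$ for all $t>0$, and for every sufficiently small $\varepsilon>0$ there are $a,b\in S$ with*
$$
\rho(a,b)\le2\varepsilon,\qquad a\wedge b\le z-2\varepsilon .\tag{4}
$$

*Proof.* Let $W$ be the union of the open sets $\{y\mid y>g^l\}$. A vector $y$ belongs to $W$ if and only if $y-t\in U$ for some $t>0$.

Take $a^0,b^0\in S$ with $a^0\wedge b^0\notin U$. Since $U$ is closed, there is $\eta>0$ such that $z^0=(a^0\wedge b^0)+\eta\notin U$. Put $z^1=(a^0\oplus b^0)+\eta$, and let $z$ maximize the sum of entries on the nonempty compact set
$$
\{y\mid z^0\le y\le z^1\}\setminus W .
$$
If $z$ differed from $z^1$ in at most one entry, we would have $z>a^0$ or $z>b^0$, and so $z\in W$. Hence $z_i<z^1_i$ and $z_k<z^1_k$ for some $i\ne k$.

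By maximality, $z+te_i\in W$ for all small $t>0$. One of the finitely many vectors $g^l$ serves for arbitrarily small $t$. For this vector we have $z\ge g^l$, with strict inequality in all entries other than $i$. The same argument applies to $k$. It follows that $z\in U$ and that, for small $\varepsilon$, both
$$
a'=z-2\varepsilon+2\varepsilon e_i,\qquad b'=z-2\varepsilon+2\varepsilon e_k
$$
belong to $U$. By Lemma 1, the points $a=P(a')$ and $b=P(b')$ satisfy (4). ∎

The second part of the following lemma is well known for tropical polytopes [16].

**Lemma 4.** *Let $S$ be a tropical polyhedron.*

1. *If $S$ is directed but not min-closed, then for some $j$ and $c$ the set $S'=\{x\in S\mid x_j\ge c\}$ is a tropical polyhedron that is not directed.*
2. *If $S$ is convex, then it is min-closed and has the form (1).*

*Proof.* In the first case, there are $a,b\in S$ with $a\wedge b\in U\setminus S$. Choose $j$ with $P_j(a\wedge b)<\min(a_j,b_j)$, and put $c=\min(a_j,b_j)$. Then $a$ and $b$ belong to $S'$ and have no common lower bound there.

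Now let $S$ be convex. If it is not min-closed, then $S$ or $S'$ is a convex tropical polyhedron that is not directed. For that polyhedron, (4) gives $(a+b)/2\le z-\varepsilon$, which contradicts Lemma 3.

Thus $S$ is min-closed. By convexity, every finite $f_{ji}$ is concave. By Lemma 2, it has the form $\min(t+\beta,\beta')$, where one of the constants may be infinite. Substitution into (3) gives (1). ∎

## 4 Explicit Location Rules

We construct three rules under successively weaker assumptions. The first averages the two extreme solutions of $Ax\le x$.

**Theorem 1.** *Suppose that $S=\{x\mid Ax\le x,\ g\le x\le h\}$, where $g$ and $h$ are taken to be the componentwise infimum and supremum of $S$. Then*
$$
x=(c\oplus g)\wedge h,\qquad c=\tfrac12\bigl(A^*p+(q^-A^*)^-\bigr),
$$
*is an exact rule of speed $1$.*

*Proof.* The formula is $1$-Lipschitz in $(p,q)$. Put $u=A^*p$ and $u'=(q^-A^*)^-$.

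For every finite $a_{ij}$, the inequality $a_{ij}+y_j\le y_i$ holds for $y=u$ and $y=u'$, and hence for $y=c$. It also holds for $y=g$ and $y=h$, and it is preserved by maximum and minimum. Thus $x\in S$.

The vectors $\hat x+\Delta\ge p$ and $\hat x-\Delta\le q$ solve $Ax\le x$. Therefore $u-\Delta\le\hat x\le u'+\Delta$, and so
$$
p-\Delta\le u-\Delta\le c\le u'+\Delta\le q+\Delta .
$$
Since $g\le\hat x\le h$, each $x_i$ lies between $c_i$ and $\hat x_i$. Consequently $\varphi(x)\le\Delta$. ∎

**Theorem 2.** *Suppose that $S$ is min-closed and $1\le v\le2$. Define*
$$
y_i=\max\left\{g_i,\ q_i,\ \sup_{j,t}\min\left(\frac{p_j+q_i+t-f_{ji}(t)}2,\ \ q_i+(v-1)\bigl(p_j-f_{ji}(t)\bigr)\right)\right\},\tag{5}
$$
*where $j$ runs over the indices with finite $f_{ji}$, and $t\ge g_i$ is real. Then $x=P(y)$ is a rule of speed $v$ and ratio $2/v$.*

*Proof.* We first show that for all $i,j,t$ in (5),
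$$
p_j-f_{ji}(t)\le\Delta\qquad\text{or}\qquad p_j-f_{ji}(t)+t-q_i\le2\Delta .\tag{6}
$$
If $\hat x_i\le t$, then $p_j-\Delta\le\hat x_j\le f_{ji}(t)$. Otherwise Lemma 2 gives
$$
p_j-\Delta\le\hat x_j\le f_{ji}(t)+\hat x_i-t\le f_{ji}(t)+q_i+\Delta-t .
$$

It follows from (6) that every minimum in (5) is at most $q_i+\Delta$. Since $g\le\hat x\le q+\Delta$, we get $g\le y\le q+\Delta$. Thus $x$ is defined and $x\le q+\Delta$. Both terms under the minimum are $v$-Lipschitz in $(p,q)$, and hence so are $y$ and $x$.

It remains to bound $d=p_j-x_j$ for each $j$. We may assume that $d>\Delta$. By (3), $x_j=f_{ji}(y_i)$ for some $i$. Put $t=y_i$ and $s=t-q_i$. Then (6) and (5) give
$$
d+s\le2\Delta,\qquad s\ge\min\bigl((d+s)/2,\ (v-1)d\bigr).
$$
The second inequality implies that $s\ge d$ or $s\ge(v-1)d$. In either case $s\ge(v-1)d$, and the first inequality yields $vd\le2\Delta$. ∎

For a tropical polyhedron, the supremum in (5) amounts to maximizing at most $n$ piecewise linear functions of one variable. The last rule interpolates between the two classical ones.

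**Theorem 3.** *Suppose that $S$ is directed and $1\le v\le2$. Then*
$$
x=P\bigl((q+(v-1)\Delta)\oplus g\bigr)
$$
*is a rule of speed $v$ and ratio $3-v$.*

*Proof.* The argument of $P$ belongs to $U$ and is $v$-Lipschitz in $(p,q)$. It lies between $q+(v-1)\Delta$ and $q+\Delta$. By Lemma 1,
$$
p-(3-v)\Delta\le\hat x-(2-v)\Delta\le x\le q+\Delta ,
$$
which proves the theorem. ∎

## 5 Location Problems with Linear Constraints

### 5.1 The General Linear Equation

We now show that none of the above rules can be improved. By Lemma 4, every tropical polyhedron falls under exactly one case of the next theorem.

**Theorem 4.** *Suppose that $S$ is a tropical polyhedron and $v,\alpha\ge1$. Then the following statements hold:*

1. *if $S$ is convex, then $(v,\alpha)$ is attainable;*
2. *if $S$ is min-closed but not convex, then $(v,\alpha)$ is attainable if and only if $\alpha v\ge2$;*
3. *if $S$ is directed but not min-closed, then $(v,\alpha)$ is attainable if and only if $\alpha+v\ge3$;*
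4. *if $S$ is not directed, then $(v,\alpha)$ is attainable if and only if $v\ge2$.*

*The conditions are already necessary for one client with zero addend.*

*Proof.* Sufficiency follows from (2), Lemma 4 and Theorems 1–3.

To prove necessity, we may assume that $v<2$. Let $F$ be a rule of speed $v$ and ratio $\alpha$ for one client with zero addend. Then $F$ fixes every point of $S$, and so
$$
F(r)\le a+v\rho(r,a),\qquad \rho(F(r),r)\le\alpha\rho(r,a)\qquad(a\in S,\ r\in\mathbb R^n).\tag{7}
$$

*Case 4.* Take $z,a,b,\varepsilon$ from Lemma 3, and put $r=(a\wedge b)+\varepsilon$. The distances from $r$ to $a$ and to $b$ are at most $\varepsilon$. By (7) and (4),
$$
F(r)\le(a\wedge b)+v\varepsilon\le z-(2-v)\varepsilon .\tag{8}
$$
This is impossible, because the right-hand side is not in $U$.

*Case 3.* Take $S'=\{x\in S\mid x_j\ge c\}$ from Lemma 4, and apply Lemma 3 to $S'$. We keep the symbols $U$ and $P$ for the set $S$. Since $S$ is directed, (4) shows that $z-t\in U$ for small $t\ge0$.

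The choice of $z$ means that $P_j(z)\ge c$ and that $P_j(z-t)<c$ for $t>0$. By Lemma 1, the function $t\mapsto P_j(z-t)$ is continuous and has finitely many linear pieces of slope $0$ or $-1$. Therefore
$$
P_j(z-t)=c-t\qquad(0\le t\le\varepsilon)
$$
when $\varepsilon$ is small enough.

With $r=(a\wedge b)+\varepsilon$, we again have (8), and hence $F_j(r)\le c-(2-v)\varepsilon$. On the other hand, $r_j\ge c+\varepsilon$ because $a,b\in S'$. The second inequality in (7) now gives $(3-v)\varepsilon\le\alpha\varepsilon$.

*Case 2.* By (3), some finite function $f_{ji}$ is not concave. It then has a breakpoint $t$ with slope $0$ on $[t-2\varepsilon,t]$ and slope $1$ on $[t,t+\varepsilon]$, for some $\varepsilon>0$. Put $c=f_{ji}(t)$ and $\theta=(1-v/2)\varepsilon$. By Lemma 2, there are $a',b'\in S$ with
$$
a_i'\le t+\theta,\quad a_j'=c+\theta,\qquad b_i'\le t-v\varepsilon,\quad b_j'=c .
$$
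The points $a=a'\oplus b'$ and $b=b'\oplus(a-\theta-v\varepsilon)$ belong to $S$ and satisfy the same four conditions. In addition,
$$
b\le a\le b+(1+v/2)\varepsilon .
$$

Define $r$ by $r_j=c+\varepsilon$ and $r_k=a_k-v\varepsilon/2$ for $k\ne j$. Then $\rho(r,a)=v\varepsilon/2$ and $\rho(r,b)\le\varepsilon$. By (7), we have $F_i(r)\le b_i+v\varepsilon\le t$, and so $F_j(r)\le c$. Finally,
$$
\varepsilon\le\rho(F(r),r)\le\alpha v\varepsilon/2 ,
$$
which gives $\alpha v\ge2$. ∎

The proof uses only the positions of the facility when the client is at $a$, $r$ and $b$. The bounds therefore also hold for a facility that follows a client walking through these points, even if it knows the whole route in advance.

### 5.2 Equations of the First and Second Kind

We first return to the two constraints of [1].

**Corollary 1.** *Let $A$ be an irreducible matrix and $v,\alpha\ge1$.*

1. *If $\operatorname{Tr}(A)\le0$, then every pair $(v,\alpha)$ is attainable under the constraint $Ax\le x$.*
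2. *Let $\operatorname{Tr}(A)=0$, and consider the constraint $Ax=x$. If for each index $j$ there is $k(j)\in K$ such that*
$$
a^*_{jl}=a^*_{j,k(j)}+a^*_{k(j),l}\qquad\text{for all }l\in K,\tag{9}
$$
*then every pair is attainable. Otherwise $(v,\alpha)$ is attainable if and only if $\alpha+v\ge3$.*

*Proof.* The first statement follows from Theorem 1.

For a min-closed tropical cone we have $f_{ji}(t)=t+f_{ji}(0)$, so the cone is convex by (3). Since all tropical cones are directed, only cases 1 and 3 of Theorem 4 can occur for them. It remains to show that $S=\{x\mid Ax=x\}$ is convex if and only if (9) holds.

Every $x\in S$ satisfies $A^*x=x$. It is also a combination of the columns $k\in K$ of $A^*$, in which column $k$ has coefficient at most $x_k$. Hence
$$
x_j=\max_{k\in K}(a^*_{jk}+x_k)\qquad(j=1,\dots,n).\tag{10}
$$
Conversely, (10) implies that $x\in S$.

If $S$ is convex, it contains the ordinary average $\bar x$ of these columns. Let $k(j)$ attain the maximum in (10) for $\bar x$. Every column satisfies $x_j\ge a^*_{j,k(j)}+x_{k(j)}$, and their average satisfies it with equality. Thus every column does, which is (9).

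If (9) holds, then the equalities $x_j=a^*_{j,k(j)}+x_{k(j)}$ hold on $S$. Together with $Ax\le x$ they imply (10). These ordinary linear conditions therefore define $S$, and $S$ is convex. ∎

The same alternative applies to the approximate solution of first-kind equations.

**Corollary 2.** *Let $A$ be a rectangular matrix with finite entries and $v,\alpha\ge1$. There is a $v$-Lipschitz map $d\mapsto u(d)$ such that*
$$
\rho(Au(d),d)\le\alpha\min_u\rho(Au,d)\qquad\text{for all }d
$$
*if and only if the max-plus column span of $A$ is convex or $\alpha+v\ge3$.*

*Proof.* The span is a tropical cone. It is also a tropical polyhedron, since finitely generated max-plus cones are solution sets of finite two-sided systems [17]. The maps $u\mapsto Au$ and $x\mapsto(x^-A)^-$ are $1$-Lipschitz, and $A(x^-A)^-=x$ on the span. Composition with them converts the required maps into rules for one client and back. We conclude by Theorem 4, as in Corollary 1. ∎

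As another instance, the ultrametrics on three or more points form the tropical polyhedron $0\le x_{ik}\le x_{ij}\oplus x_{jk}$, which is directed but not min-closed. Thus the subdominant ultrametric and its shift [11] are the two ends of the optimal line $\alpha+v=3$.

## 6 Location Problems with Tropically Convex Constraints

Let $L(S)$ be the least $v$ for which $(v,1)$ is attainable. By Theorem 4, $L(S)$ equals $1$ or $2$ for every tropical polyhedron. For general sets, it is governed by the sensitivity of the optimal value.

Define $\nu=\nu(S)$ as the largest number in $[0,1/2]$ such that, for all $p,q\in\mathbb R^n$, all $i$, and all $s,t>0$,
$$
\Delta(p,q+se_i)<\Delta(p,q)\quad\Longrightarrow\quad\Delta(p,q-te_i)\ge\Delta(p,q)+\nu t .\tag{11}
$$
In words, whenever relaxing an entry of $q$ brings a gain, tightening it costs at least $\nu$ per unit.

**Theorem 5.** *Suppose that $S$ is a closed tropically convex set with more than one point. Then*
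$$
L(S)=2-2\nu .
$$
*This speed is attained by the exact rule*
$$
x=P(y),\qquad y=(1-\nu)(q+\Delta)+\nu\ell ,
$$
*where $\ell_i$ is the least value of entry $i$ over all optimal locations.*

*Proof.* We verify the speed of the rule, then its exactness, and finally the lower bound.

*Speed.* Put $\sigma=q+\Delta-\ell$, so that $y=q+\Delta-\nu\sigma$. The number $\sigma_i$ is the largest $t\ge0$ with $\Delta(p,q-te_i)=\Delta$. For $t>s>\sigma_i$, we apply (11) at $q-se_i$ and let $s\to\sigma_i$. This gives $\Delta(p,q-te_i)\ge\Delta+\nu(t-\sigma_i)$. Consequently,
$$
y_i=q_i+\inf_{t\ge0}\bigl(\Delta(p,q-te_i)-\nu t\bigr),\tag{12}
$$
an envelope of the kind used in Lipschitz extension [18].

Let $(p',q')$ be at distance $\delta$ from $(p,q)$, and let $y'$ be the corresponding vector. Put $\kappa=q_i'-q_i+\delta\in[0,2\delta]$. Since $p'\le p+\delta$ and $q'-(t+\kappa)e_i\ge q-te_i-\delta$, we have
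$$
\Delta(p',q'-(t+\kappa)e_i)\le\Delta(p,q-te_i)+\delta .
$$
Substitution into (12) yields $y_i'\le y_i+(1-\nu)\kappa\le y_i+(2-2\nu)\delta$. By symmetry, $y$ is $(2-2\nu)$-Lipschitz.

*Exactness.* It suffices to prove that $\Delta(p,q-\nu\sigma)\le\Delta$. In that case some point of $S$ lies between $p-\Delta$ and $y$. Hence $P(y)$ is defined and satisfies $p-\Delta\le P(y)\le q+\Delta$.

Assume the contrary, and choose an inclusion-minimal set $J$ such that
$$
z=q-\nu\sum_{k\in J}\sigma_ke_k
$$
satisfies $\Delta(p,z)>\Delta$. Take $i\in J$ with the largest $\sigma_i$. By minimality, raising $z_i$ to $q_i$ lowers the optimal value. Thus (11) gives
$$
\Delta(p,z-\sigma_ie_i)\ge\Delta(p,z)+\nu\sigma_i>\Delta+\nu\sigma_i .
$$
However, $z\ge q-\nu\sigma_i$, and so
$$
\Delta(p,z-\sigma_ie_i)\le\Delta(p,q-\sigma_ie_i)+\nu\sigma_i=\Delta+\nu\sigma_i .
$$
This is a contradiction.

*Lower bound.* Consider an exact rule of speed $v\in[1,2]$ for two clients with zero addends. We show that (11) holds with $1-v/2$ in place of $\nu$.

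Put $\gamma(s)=\Delta(p,q+se_i)$, assume that $\gamma$ takes a value below $\gamma(0)$, and fix $t>0$. For small $\eta>0$, let $s>0$ be the least number with $\gamma(s)=\gamma(0)-\eta$. Every optimal point $x$ for $(p,q+se_i)$ has $x_i=q_i+s+\gamma(s)$, since otherwise $s$ could be decreased. Every optimal point $x'$ for $(p,q-te_i)$ has $x_i'\le q_i-t+\gamma(-t)$.

Put $\tau=(s+t)/2$, and consider the two pairs of clients
$$
(p+M,\ q+se_i-M),\qquad(p+M-\tau,\ q-te_i-M+\tau).
$$
For large $M$, the first client of each pair lies above the second. The objectives then differ by constants from those for $(p,q+se_i)$ and $(p,q-te_i)$. Since the pairs are at distance $\tau$, we obtain
$$
v\tau\ge s+t+\gamma(s)-\gamma(-t).
$$
Hence $\gamma(-t)\ge\gamma(0)-\eta+(1-v/2)t$. Letting $\eta\to0$ proves that $\nu\ge1-v/2$. ∎

For cones, the possible speeds have a gap.

**Corollary 3.** *Let $S$ be a closed tropical cone. If $S=\{x\mid Ax\le x\}$ for some matrix $A$, then $L(S)=1$. Otherwise $3/2\le L(S)\le2$, and every value in this interval occurs in $\mathbb R^3$.*

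*Proof.* The first assertion follows from Theorem 1. As in Corollary 1, a min-closed cone has the form $\{x\mid Ax\le x\}$ by (3). We may therefore assume that there are $a,b\in S$ and $j$ with $P_j(a\wedge b)<c$, where $c=\min(a_j,b_j)$.

For a cone, $U=\mathbb R^n$ and $P(u+t)=P(u)+t$, so that
$$
\Delta(p,q)=\tfrac12\max_k\bigl(p_k-P_k(q)\bigr).
$$
Take $p_j=0$ and the other entries of $p$ sufficiently negative in (11). We find that if raising $u_i$ increases $P_j(u)$, then $P_j(u-te_i)\le P_j(u)-2\nu t$ for all $t>0$.

Put $z=(a\oplus b)+1$. Lipschitz functions are differentiable almost everywhere, so there is a point $y$ with $a\wedge b\le y\le z$ at which $P_j$ is differentiable and $P_j(y)<c$. Let $y^J$ agree with $y$ on a set $J$ of indices and with $z$ elsewhere. Choose an inclusion-minimal $J$ with $P_j(y^J)=P_j(y)$.

If $|J|\le1$, then $y^J\ge a$ or $y^J\ge b$, which gives $P_j(y^J)\ge c$. Thus $|J|\ge2$. For each $i\in J$, minimality implies that
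$$
P_j(y-te_i)\le P_j(y^J-te_i)\le P_j(y)-2\nu t .
$$
The partial derivatives of $P_j$ at $y$ are nonnegative and sum to $1$, and at least two of them are at least $2\nu$. Hence $\nu\le1/4$ and $L(S)\ge3/2$.

Finally, consider the cone $x_3\le\lambda x_1+(1-\lambda)x_2$ with $0<\lambda\le1/2$. Here
$$
\Delta(p,q)=\tfrac12\max\bigl(p_1-q_1,\ p_2-q_2,\ p_3-q_3,\ p_3-\lambda q_1-(1-\lambda)q_2\bigr).
$$
This function is convex in each $q_i$, and the least absolute value of a nonzero slope is $\lambda/2$. Therefore $\nu=\lambda/2$ and $L(S)=2-\lambda$. The value $2$ occurs for $x_3=\max(x_1,x_2)$ by Theorem 4. ∎

## 7 An Example

Every tropical cone in the plane is convex, so the difference in speed between the constraints $Ax=x$ and $Ax\le x$ first appears in dimension three. Consider
$$
A=\begin{pmatrix}0&-2&-2\\-2&0&-2\\0&0&-1\end{pmatrix},\qquad
A^*=\begin{pmatrix}0&-2&-2\\-2&0&-2\\0&0&0\end{pmatrix}.
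$$
We have $\operatorname{Tr}(A)=0$ and $K=\{1,2\}$, and condition (9) fails for $j=3$. The equation $Ax=x$ reads
$$
x_3=\max(x_1,x_2),\qquad|x_1-x_2|\le2 .
$$

Let one client with zero addend move along straight segments through
$$
a=(0,-2,0)^T,\qquad r=(-1,-1,1)^T,\qquad b=(-2,0,0)^T
$$
at times $0$, $1$ and $2$. The whole route satisfies $Ax\le x$. Under the inequality constraint, the rule of Theorem 1 simply follows the client.

Under the equality constraint, $a$ and $b$ are feasible, so a facility with any finite ratio must start at $a$ and finish at $b$. If its speed is $v\in[1,2]$, then at time $1$ we have $x_1\le v-2$ and $x_2\le v-2$. Hence $x_3\le v-2$, and the distance to the client is at least $3-v$.

At that moment $P(r)=(-1,-1,-1)^T$ and $\Delta=1$. The rule of Theorem 3 gives
$$
x=(v-2,\ v-2,\ v-2)^T,\qquad\rho(x,r)=3-v ,
$$
and so meets the bound at every speed.
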